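# Locked Counts in Cube Rounding: A Complete Characterization of Policy-Invariant Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Cube sampling with a fixed sample size and one auxiliary variable is known to have policy-independent risk when all nonzero contributions lie in a residually infeasible set. We replace this sufficient condition by a necessary and sufficient one. Call a set of units locked if the balance equations confine its mass between two consecutive integers. For at least five units with distinct scores, the risk is policy invariant exactly when the contribution Gram matrix is a linear combination of the matrices $\mathbf 1_A\mathbf 1_A^\top$ with $A$ locked. The criterion can be tested in cubic time, and it determines the dimension of the attainable covariance set. Near this subspace we prove regret bounds that are never weaker than the known ones and can be smaller by a factor proportional to the population size. Outside it, changing at most one diagonal Gram entry makes myopic rounding fail on an open set of starting points. Finally, the myopic approximation ratio is unbounded already for four units with equal probabilities.

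## 1 Introduction

The cube method turns inclusion probabilities into a sample by a random walk that respects balance equations (Deville & Tillé, 2004). The direction of each step is left to the user. When the sample estimates a sum of matrices, a natural choice is the myopic one, which minimizes the variance of the next step.

Anonymous (2026), cited below as CR, studies this choice for a fixed sample size and one auxiliary variable. Theorem 2 of CR identifies a set $F$ of units of which at most one can be selected. It concludes that all policies have the same risk if the contributions vanish outside $F$. Theorem 3 of CR bounds the regret near this case. Theorem 5 of CR gives six units on which the myopic risk is about 1.48 times the optimum. These results leave open which contributions make the risk policy invariant, and how large the myopic loss can be.

The first and main contribution here is a characterization of policy invariance (Theorem 4). Apart from the fixed marginals and sample size, invariance has exactly three sources: exclusion, coverage and implicit stratification. The first is the mechanism of CR. The second contribution extends the near-optimality bounds to the whole invariant subspace and improves their dependence on population size (Theorem 7). The third extends the failure example to every non-invariant instance, up to one diagonal entry, and shows that no finite approximation ratio holds (Theorems 8 and 9).

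## 2 Related Work

CR is the closest work and supplies the model. It also observes that a common translation of the contributions leaves the risk unchanged. Breidt & Chauvet (2011) express the Cube covariance through martingale increments. Chauvet (2014) bounds variance through the number of units changed by an increment, and Theorem 7 uses that idea. Moves of minimal support underlie the fast algorithm of Chauvet & Tillé (2006). Chauvet (2012) characterizes one specific design, ordered pivotal sampling. Tripet & Tillé (2026) impose bounds on category counts, whereas our locked counts are consequences of a single balance equation.

Proposition 2 is the circular split decomposition (Bandelt & Dress, 1992; Chepoi & Fichet, 1998) written for a sampling variance. Lemma 10 adapts conformal decomposition (Rockafellar, 1969). Our question also resembles the linearization problem for binary quadratic programs, where sum matrices and cut matrices play a similar role (Çela et al., 2016; Hu & Sotirov, 2021). These tools are established. The new statement is that the Cube process admits no invariant quadratic risks beyond those generated by locked counts.

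## 3 Complete-Path Risk and Arc Counts

Fix scores $x_1,\dots,x_N$, an integer $m$ and a balance value $b$. Put

$$K=\Big\{q\in[0,1]^N:\sum_iq_i=m,\ \sum_iq_ix_i=b\Big\},\qquad K^\circ=K\cap(0,1)^N .$$

Write $q(A)=\sum_{i\in A}q_i$. A *sample* is an $m$-subset $S$ of $[N]$, and its score is $x(S)$.

A move at $q\in K$ chooses $u\neq0$, supported on fractional coordinates, with $\mathbf 1^\top u=x^\top u=0$. It goes to one of the endpoints $q+\alpha^+u$, $q-\alpha^-u$ of the chord of $K$ in that direction, with mean $q$. Moves continue while at least three coordinates are fractional. If two remain, they sum to one, and pairwise landing selects one of them with its current probability. From a start $p$, the final indicator vector $I$ has mean $p$ and size $m$.

Policies may depend on the history. Let $\Pi_{\le L}$ consist of those whose directions have at most $L$ nonzero entries. For Euclidean contributions $Z_i$, such as matrices with the Frobenius norm, set $G_{ij}=\langle Z_i,Z_j\rangle$ and

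$$J(\pi)=\mathbb E_\pi\Big\|\sum_i(I_i-p_i)Z_i\Big\|^2=\langle G,\operatorname{Cov}_\pi I\rangle .$$

Call $K$ *regular* if $x_1<\dots<x_N$, $2\le m\le N-2$ and $K^\circ\ne\varnothing$. Then $K^\circ$ is the relative interior of $K$. Each triple supports one direction up to scale, its *circuit*, whose three entries are nonzero. Thus $\Pi_{\le3}$ is the all-triple class of CR. Let $J^*$ be its least risk. A *myopic* policy $\mu\in\Pi_{\le3}$ always minimizes the immediate cost $\alpha^+\alpha^-u^\top Gu$, with arbitrary tie-breaking.

**Lemma 1 (Forced laws).** If $q\in[0,1]^N$ has mass $m$ and at most three fractional coordinates, exactly one law on samples has mean $q$. Any laws on samples whose means tend to $q$ converge to it.

Indeed, unless $q$ is integral, the law selects exactly one fractional unit or omits exactly one. It can therefore be read off from $q$. The second claim follows by compactness.

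Join the contributions into a closed polygon with sides $D_t=Z_{t+1}-Z_t$, where $Z_{N+1}=Z_1$. An *arc* is a set $(s,t]=\{s+1,\dots,t\}$ with $1\le s<t\le N$.

**Proposition 2 (Arc decomposition).** Whenever $\mathbf 1^\top u=0$,

$$u^\top Gu=-\sum_{s<t}\langle D_s,D_t\rangle\,u((s,t])^2. \tag{1}$$

In particular, $J(\pi)=-\sum_{s<t}\langle D_s,D_t\rangle\operatorname{Var}_\pi I((s,t])$.

All remaining proofs are in Appendix A.

## 4 The Success Side

Call $A\subseteq[N]$ **locked** if some integer $r$ satisfies $r\le q(A)\le r+1$ for all $q\in K$. Singletons, $[N]$ and complements of locked sets are locked. Define

$$\mathcal L=\operatorname{span}\{\mathbf 1_A\mathbf 1_A^\top:A\text{ locked}\},\qquad \psi(y)=(y-\lfloor y\rfloor)(\lceil y\rceil-y).$$

**Proposition 3 (Locked counts).** For arbitrary scores, let $H=\sum_A\gamma_A\mathbf 1_A\mathbf 1_A^\top$, with the sum over locked sets. Every policy started at $p\in K$ satisfies

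$$\langle H,\operatorname{Cov}I\rangle=J_H:=\sum_A\gamma_A\,\psi(p(A)).$$

This contains Theorem 2 of CR. The set $F$ there consists of the units $i$ with $q_i<1$ throughout $K$. A vertex of $K$ is integral or has two fractional coordinates summing to one, so $q(F)\le1$ on $K$. All subsets of $F$ are therefore locked. Their singletons and pairs span the symmetric matrices supported on $F\times F$.

The main theorem shows that nothing outside $\mathcal L$ is invariant.

**Theorem 4 (Characterization of exact success).** Let $K$ be regular and $N\ge5$. The following are equivalent.

- **(a)** $\langle D_s,D_t\rangle=0$ for every unlocked arc $(s,t]$.
- **(b)** $G\in\mathcal L$.
- **(c)** From every $p\in K$, all policies have the same risk.
- **(d)** From some $p\in K^\circ$, all policies in $\Pi_{\le6}$ have the same risk.
- **(e)** From every $p\in K^\circ$, all policies in $\Pi_{\le3}$ have the same risk.
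- **(f)** For every $p\in K^\circ$, unit $i$ and $\tau\ge0$, some myopic policy is optimal in $\Pi_{\le3}$ when the Gram matrix is $G+\tau e_ie_i^\top$.

In that case the common risk is $J_G$ from Proposition 3.

The diagonal of $G$ does not affect the risk difference between two fixed policies. Condition (f) thus says that no criterion which ignores the diagonal and the starting point can certify myopic optimality on a larger class.

The converse is proved at states with four fractional units. If all moves tie there, the risk is affine on planar sections of octahedra, which forces identities among four contributions. An exchange argument finds enough such sections to obtain (a). Appendix A.7 shows that $N\ge5$ is necessary and that $\Pi_{\le3}$ cannot replace $\Pi_{\le6}$ in (d).

Locked sets can be listed explicitly. Call an integer $r$ an *inner level* of $A$ if $0<r<|A|$ and $0<m-r<N-|A|$. Let $S_r^-$ consist of the $r$ lowest-scoring units of $A$ and the $m-r$ lowest-scoring units of $A^c$. Define $S_r^+$ with the highest-scoring units.

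**Proposition 5 (The three mechanisms).** Let $K$ be regular. A set $A$ is unlocked if and only if

$$x(S_r^-)<b<x(S_r^+)\quad\text{for some inner level }r. \tag{2}$$

If $2\le|A|\le N-2$, then $A$ is locked exactly when one of the following holds, possibly after replacing $A$ by $A^c$ and possibly after negating $(x,b)$.

- *Exclusion:* every sample meeting $A$ has score at least $b$.
- *Coverage:* every sample that does not contain $A$ has score at least $b$.
- *Stratification:* for some $r$, samples with $|S\cap A|\le r$ have score at most $b$, and all others have score at least $b$.

With prefix sums, (2) takes $O(N)$ operations per arc. Given $G$, condition (a) is therefore decidable in $O(N^3)$ arithmetic operations.

**Corollary 6 (Covariance dimension).** Under the assumptions of Theorem 4, fix $p\in K^\circ$ and $L\ge6$. The affine dimension of $\{\operatorname{Cov}_\pi I:\pi\in\Pi_{\le L}\}$ equals the number of unlocked arcs.

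For the quantitative statement, put $v_i=p_i(1-p_i)$. As in CR, let $w_{ij}$ be the length of the interval of covariances compatible with Bernoulli marginals $p_i,p_j$. Let $\beta_{ij}$ be the largest absolute value in that interval.

**Theorem 7 (Near success).** For arbitrary scores, let $p\in K$, $L\ge3$ and $\pi,\pi'\in\Pi_{\le L}$.

(i) Suppose $H\in\mathcal L$ has the same diagonal as $G$, and $|G_{ij}-H_{ij}|\le\omega_i\omega_j$ with $\omega_i\ge0$. Then

$$|J(\pi)-J_H|\le(L-1)\sum_iv_i\omega_i^2,\qquad |J(\pi)-J(\pi')|\le2\sum_{i<j}w_{ij}|G_{ij}-H_{ij}|.$$

(ii) Suppose $Z_i=Z_i^0+Y_i$, where the $Z_i^0$ have Gram matrix $H\in\mathcal L$. Then $|\sqrt{J(\pi)}-\sqrt{J_H}|\le\sqrt R$, where

$$R=\min\Big\{L\sum_iv_i\|Y_i\|^2,\ \ \sum_iv_i\|Y_i\|^2+2\sum_{i<j}\beta_{ij}|\langle Y_i,Y_j\rangle|\Big\}.$$

To recover the bounds of Theorem 3 of CR, keep the diagonal and the $F\times F$ block of $G$ in (i), and take $Z_i^0=Z_i\mathbf 1\{i\in F\}$ in (ii). The new terms can be much smaller. If $n$ residual units have $p_i=1/2$ and $Y_i=\pm Y$, the residual bound of CR is $n^2\|Y\|^2/4$. For triple policies, ours is at most $3n\|Y\|^2/4$.

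## 5 The Failure Side

Measure the distance from invariance by $\delta(G)=\min_{H\in\mathcal L}\max_{i,j}|G_{ij}-H_{ij}|$.

**Theorem 8 (Failure outside the invariant subspace).** Let $K$ be regular and $N\ge5$. There is $c=c(x,m,b)>0$ with the following property. For each Gram matrix $G\notin\mathcal L$, there are a unit $i$, a number $\tau\ge0$ and a nonempty relatively open set of starts in $K^\circ$ on which, for the Gram matrix $G+\tau e_ie_i^\top$, every myopic policy satisfies

$$c\,\delta(G)\le J(\mu)-J^*\le N\delta(G).$$

The arc $\{2,\dots,N-1\}$ always satisfies (2), with $r=m-1$. Membership in $\mathcal L$ thus requires $\langle Z_2-Z_1,Z_N-Z_{N-1}\rangle=0$. Theorem 8 therefore applies to almost every tuple of contributions, for every regular $K$ with $N\ge5$.

**Theorem 9 (Unbounded myopic ratio).** For $n\ge2$, the instance

$$p=(\tfrac12,\tfrac12,\tfrac12,\tfrac12),\qquad x=(1-n,\,0,\,1,\,n^2),\qquad Z=(1,\,n,\,n+1,\,2)$$

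has a unique myopic policy, and

$$J(\mu)=\frac{n-1}2,\qquad J^*=\frac{n-1}n .$$

Moreover, for every even $N\ge4$ and every $C$, there is an instance with all $p_i=1/2$, distinct scores and positive scalar contributions on which every myopic policy has $J(\mu)>CJ^*$.

By Lemma 1, failure is impossible with fewer than four units.

## 6 Consequences for Gram Sketching

In a Gram sketch, $Z_i=y_iy_i^\top$ for rescaled feature vectors $y_i$, so $G_{ij}=(y_i^\top y_j)^2$. Both failure theorems hold in this geometry. Positive scalars arise from one-dimensional features. The change in Theorem 8 amounts to appending a feature that is nonzero only for unit $i$.

Exact success occurs here even when $F$ is empty. Take $x=(1,2,3,4,101,102,103,104)$, with $p_i=3/8$ on the first four units and $5/8$ on the last four. Then $m=4$, $b=260$ and $F=\varnothing$. Samples with at most two high units score at most 214, and the others score at least 307. Both halves are therefore locked. For unit vectors $g,h$, let $y_i=(g,\sigma_ie_i)$ in the first half and $y_i=(h,\sigma_ie_i)$ in the second. Every policy has risk

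$$\tfrac12\big(1-(g^\top h)^2\big)+\tfrac{15}{64}\sum_i\big((1+\sigma_i^2)^2-1\big).$$

Near success needs no nontrivial locked set. Suppose $|y_i^\top y_j|\le\rho\|y_i\|\|y_j\|$ for $i\ne j$, with $2\rho^2<1$. Theorem 7(i), with diagonal $H$ and $\omega_i=\rho\|y_i\|^2$, gives

$$J(\mu)\le\frac{1+2\rho^2}{1-2\rho^2}\,J^*$$

for every population size.

## 7 Limitations

The converse assumes one auxiliary variable, distinct scores and pairwise landing. We do not know whether moves on four or five units suffice in Theorem 4(d). The theorem does not characterize myopic optimality at a single pair $(p,G)$, which can hold without invariance (CR, Theorem 9). The constant $c$ in Theorem 8 is not explicit, and the features in Section 6 are not required to be centered.

## 8 Conclusion

The variances of unlocked arcs are free affine coordinates for the terminal covariance, while those of locked arcs are fixed. The policy is irrelevant exactly when the risk gives no weight to the unlocked arcs. In general, minimizing one-step variance carries no constant-factor guarantee.

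## A Full Proofs

### A.1 Arcs and locked sets

**Proof of Proposition 2.** Put $U_t=u_1+\dots+u_t$, so $U_N=0$. Summation by parts gives $\sum_iu_iZ_i=-\sum_tU_tD_t$. Since $\sum_tD_t=0$,

$$\sum_{s,t}\langle D_s,D_t\rangle(U_t-U_s)^2=-2\Big\|\sum_tU_tD_t\Big\|^2 .$$

This is (1). Take $u=I-p$ for the risk formula. ∎

**Proof of Proposition 3.** Let $q\in K$ be the state before landing. Landing gives $I(A)\in\{\lfloor q(A)\rfloor,\lceil q(A)\rceil\}$. If $A$ is locked, then $I(A)\in\{r,r+1\}$. Its mean is $p(A)$, so its variance is $\psi(p(A))$. Sum over $A$. ∎

**Proof of Proposition 5.** The sets $\varnothing$ and $[N]$ are locked and have no inner level. For any other $A$, distinctness of the scores gives $\mathbf 1_A\notin\operatorname{span}(\mathbf 1,x)$. Hence $q(A)$ is nonconstant on $K$ and maps $K^\circ$ onto the interior of its range. So $A$ is unlocked exactly when $q(A)$ is an integer $r$ at some $q\in K^\circ$. Such an $r$ is an inner level.

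For an inner level $r$, let $P_r=\{q\in[0,1]^N:q(A)=r,\ q(A^c)=m-r\}$. This is the convex hull of the samples with $|S\cap A|=r$. The score is nonconstant on $P_r$, so it maps the relative interior $P_r\cap(0,1)^N$ onto $(x(S_r^-),x(S_r^+))$. This proves (2).

Each listed mechanism rules out (2). Conversely, let $A$ be locked with $2\le|A|\le N-2$. The count $|S\cap A|$ ranges from $r_0=\max(0,m-|A^c|)$ to $r_1=\min(m,|A|)\ge r_0+2$. The inner levels are those strictly between. By (2), each lies weakly on one side of $b$.

Suppose they all lie on the same side, which we may take to be above. Some sample has score below $b$, and after complementing $A$ it has level $r_0$. No sample of level $r_1$ is below $b$, since the segment joining the two would meet $P_{r_0+1}$ below $b$. Thus all samples of level above $r_0$ have score at least $b$. This is exclusion for $A$ if $r_0=0$, and coverage for $A^c$ otherwise.

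In the remaining case two consecutive inner levels lie on opposite sides. After negation, level $r$ is weakly below $b$ and level $r+1$ is weakly above. A sample of level less than $r$ cannot score above $b$, since a segment from it to $P_{r+1}$ would meet $P_r$ above $b$. Levels above $r+1$ are symmetric. This is stratification. ∎

### A.2 Reduction to four fractional units

In A.2–A.4, $K$ is regular and $N\ge5$. Put $f(S)=\mathbf 1_S^\top G\mathbf 1_S$, so that $J=\mathbb Ef-p^\top Gp$.

A *four-unit state* is a point $z\in K$ whose fractional set $W$ has size four. By Lemma 1, choosing a triple $a\subset W$ at $z$ determines the terminal law. Let $Q_a(z)$ be the expectation of $f$ under that law. The intermediate condition in our proof is

$$Q_a(z)=Q_{a'}(z)\quad\text{for all four-unit states }z\text{ and all triples }a,a'\subset W. \tag{3}$$

**Lemma 10 (Reaching a state).** From any $p\in K^\circ$, every four-unit state $z$ is reached with positive probability by some policy in $\Pi_{\le6}$.

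*Proof.* Call $q\in K$ admissible if it is fractional on $W$ and its integral coordinates agree with $z$. Let $V$ be its fractional set outside $W$. The start $p$ is admissible with $V\ne\varnothing$. We show by induction on $|V|\ge1$ that $z$ can be reached from $q$.

Put $d=z-q$. It is supported on $W\cup V$, and $d_i\ne0$ on $V$. If $|V|\le2$, the move in direction $d$ uses at most six units, and its positive endpoint is $z$.

Let $|V|\ge3$, and write $d_W,d_V$ for the restrictions of $d$. Consider the cone of nonnegative vectors $((\theta_i)_{i\in V},\theta_W)$ for which

$$u=\sum_{i\in V}\theta_id_ie_i+\theta_Wd_W$$

satisfies $\mathbf 1^\top u=x^\top u=0$. There are two equations, so its extreme vectors have at most three nonzero entries. The all-ones vector lies in the cone and is a sum of extreme vectors. Fix $j\in V$. Since the entries $\theta_j$ and $\theta_W$ both sum to one, some summand has $\theta_j>0$ and $\theta_j\ge\theta_W$.

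Scale that summand so that $\max_{i\in V}\theta_i=1$. Then $\theta_W\le1$, and $u$ has at most six nonzero entries. Each coordinate of $q+u$ lies between those of $q$ and $z$, and some coordinate in $V$ reaches its integral target. Hence $q+u$ is the positive endpoint of the move. It is admissible and has a smaller set $V$.

That smaller set is nonempty unless $|V|=3$ and $u=d_V$. In this case let $u'$ be the circuit on $j$ and two units of $W$, scaled so that $u'_j=d_j$. Use the five-unit direction $u-\varepsilon u'$ instead. For small $\varepsilon>0$, its positive endpoint is $q+u-\varepsilon u'$, which is admissible with $V=\{j\}$. ∎

**Lemma 11 (Steering the myopic rule).** Let $z$ be a four-unit state, let $a,a'\subset W$ be triples, and let $\{i\}=W\setminus a$. There is $\tau\ge0$ such that, for the Gram matrix $G+\tau e_ie_i^\top$,

$$\liminf_{K^\circ\ni p\to z}\ \inf_{\mu\text{ myopic}}\big(J(\mu)-J^*\big)\ge Q_a(z)-Q_{a'}(z).$$

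*Proof.* The immediate cost of $a$ does not depend on $\tau$. The other triples in $W$ contain $i$, so their costs at $z$ tend to infinity with $\tau$. Fix $\tau$ so that $a$ is strictly cheapest among the four. This remains true on a neighborhood $\mathcal N$ of $z$ in which all units of $W$ are fractional.

Run a myopic policy from $p$, with states $q_t$. Let $\sigma$ be the first time that $q_t\notin\mathcal N$ or the policy is about to use a triple inside $W$. This happens before landing.

Every earlier increment $\Delta$ is a multiple of a circuit containing a unit outside $W$. There are finitely many circuits, so $\|\Delta\|_1\le C\sum_{j\notin W}|\Delta_j|$ for some $C=C(x)$. For $j\notin W$ we have $z_j\in\{0,1\}$, so $|q_{t,j}-z_j|$ is a nonnegative martingale. Thus $\mathbb E|\Delta_j|\le2|p_j-z_j|$ at each step. There are at most $N$ steps, whence

$$\mathbb E\|q_\sigma-p\|_1\le2CN\|p-z\|_1 .$$

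As $p\to z$, it follows that $q_\sigma\to z$ in probability, uniformly over myopic policies. With probability tending to one, the next move is $a$.

The endpoints and branch probabilities of $a$ are continuous at $z$, and the limiting endpoints have at most three fractional coordinates. By Lemma 1, the myopic terminal law tends to the law given by $a$ at $z$. Likewise, the law of a triple policy beginning with $a'$ tends to the law given by $a'$. The added diagonal entry cancels in the risk difference. ∎

### A.3 Identities among four contributions

**Lemma 12.** Assume (3). Let $i<j<k<l$, let $T$ be an $(m-2)$-set disjoint from these units, and put $b'=b-x(T)$.

(i) If $x_i+x_j<b'<x_k+x_l$, then $G_{ik}+G_{jl}=G_{il}+G_{jk}$.

(ii) If $x_i+x_k<b'<x_j+x_l$, both sums also equal $G_{ij}+G_{kl}$.

*Proof.* The hypothesis of (ii) implies that of (i), which we assume. Rename the units $1,2,3,4$. Fix the coordinates in $T$ at one and all other coordinates outside the quadruple at zero. The points of $[0,1]^4$ with sum two form an octahedron. Its vertices are the six pairs, and two pairs are adjacent when they share a unit. Its section at score $b'$ is a polygon $P$ whose relative interior consists of four-unit states.

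*The common value is affine.* Extend $S\mapsto f(T\cup S)$ affinely over each triangular face of the octahedron, and call the extension $\bar f$. Then $Q_a(z)$ is the linear interpolation of $\bar f$ between the ends of the chord through $z$ in direction $a$. By (3), the common value $Q$ is affine along four pairwise nonparallel directions.

On a small parallelogram with sides in two of these directions, $Q=c_0+c_1s+c_2t+c_3st$. A third direction forces $c_3=0$. Thus $Q$ is locally affine, and it agrees on the interior of $P$ with one affine function $\ell$ on $\mathbb R^4$. Every boundary point of $P$ other than a vertex ends one of these chords. By continuity, $\bar f=\ell$ on the boundary of $P$.

*From the polygon to the pairs.* For a pair $S$, put $h(S)=\bar f(\mathbf 1_S)-\ell(\mathbf 1_S)$ and $\xi(S)=x(S)-b'$. Evaluating at the vertices of $P$ gives two rules:

- If $\xi(S)=0$, then $h(S)=0$.
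- If $S,S'$ are adjacent and $\xi(S)<0<\xi(S')$, then $h(S)/\xi(S)=h(S')/\xi(S')$.

On any family of pairs where $h$ is a constant multiple of $\xi$, the function $\bar f$ agrees with an affine function. Its value at the pair $rs$ is $2G_{rs}$ plus an affine function of $\mathbf 1_{rs}$, and

$$\mathbf 1_{13}+\mathbf 1_{24}=\mathbf 1_{14}+\mathbf 1_{23}=\mathbf 1_{12}+\mathbf 1_{34}.$$

So proportionality on $13,14,23,24$ proves (i), and proportionality on all six pairs proves (ii).

If $\xi(13)\ge0$, those four pairs have $\xi\ge0$ and are adjacent to $12$, where $\xi<0$. The rules give (i). The case $\xi(24)\le0$ is symmetric.

Otherwise we are in case (ii), with $12,13$ negative and $24,34$ positive. The second rule links $12$ to $24$ and $13$ to $34$. Each of $14,23$ is adjacent to all four of these pairs. If either has $\xi\ne0$, it links the two groups, and proportionality holds on all six.

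*The case $\xi(14)=\xi(23)=0$.* We use a fifth unit, named $5$, outside $T$ and the quadruple. If there is none, then $m=N-2$. In that event pass to complements by $q\mapsto\mathbf 1-q$. This preserves moves, risks and the present case, and makes $T$ empty. Since $N\ge5$, a fifth unit now exists.

After shifting and possibly negating the scores, we may assume

$$b'=0,\qquad (x_1,x_2,x_3,x_4)=(-\beta,-\alpha,\alpha,\beta),\qquad 0<\alpha<\beta,\qquad x_5\ge0 .$$

Scores are distinct, so no pair containing $5$ has score zero. The cases already proved therefore apply, with the same $T$, to quadruples containing $5$. Subtracting $c_r+c_s$ from each $G_{rs}$ affects none of the identities, and we use this freedom to normalize.

If $x_5<\beta$, arrange $G_{14}=G_{15}=G_{45}=G_{12}=G_{13}=0$. Part (ii) for $\{1,2,4,5\}$ and $\{1,3,4,5\}$ gives $G_{24}=G_{25}=G_{34}=G_{35}=0$. Part (i) for $\{1,2,3,5\}$ gives $G_{23}=0$.

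If $x_5>\beta$, arrange $G_{12}=G_{13}=G_{23}=G_{15}=0$. Part (ii) for $\{1,2,3,5\}$ gives $G_{25}=G_{35}=0$. Part (i) for $\{1,2,4,5\}$ and $\{1,3,4,5\}$ gives $G_{14}=G_{24}=G_{34}$.

In both cases the three sums for $\{1,2,3,4\}$ agree. ∎

### A.4 The characterization and the covariance dimension

**Proof of Theorem 4.** Assume (a). By (1), $G$ has the same quadratic form on $\mathbf 1^\perp$ as an element of $\mathcal L$. The two matrices differ by $\mathbf 1c^\top+c\mathbf 1^\top$ for some vector $c$. This difference lies in $\mathcal L$, because

$$\mathbf 1e_i^\top+e_i\mathbf 1^\top=\mathbf 1\mathbf 1^\top+e_ie_i^\top-(\mathbf 1-e_i)(\mathbf 1-e_i)^\top .$$

So (a) implies (b). Proposition 3 gives (b)⇒(c), and (c) implies (d) and (e). Adding $\tau e_ie_i^\top$ adds $\tau v_i$ to every risk, so (e) implies (f).

Condition (f) implies (3) by Lemma 11. Condition (d) implies (3) by Lemma 10: two policies that differ only in the triple used on reaching $z$ have a risk difference equal to a positive multiple of $Q_a(z)-Q_{a'}(z)$.

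It remains to derive (a) from (3). We use the following observation. Suppose a finite sequence starts below the upper end of an open interval and finishes above its lower end. If every step is shorter than the interval, some term lies inside it.

Let $A=(s,t]$ be unlocked, and take $S^\pm=S_r^\pm$ from (2). Both $A$ and $A^c$ have at least two units. In each of them, $S^-$ contains the lowest unit and omits the highest, while $S^+$ does the opposite.

*Case $t<N$.* We claim that

$$\langle Z_j-Z_1,\ Z_N-Z_k\rangle=0\qquad\text{for }j\in\{s,s+1\},\ k\in\{t,t+1\}. \tag{4}$$

This is trivial if $j=1$ or $k=N$. Otherwise $1<j<k<N$; put $W=\{1,j,k,N\}$.

The sample $S^-$ contains $1,s+1$ and omits $t,N$. If it omits $j$, replace $s+1$ by $s$. If it contains $k$, replace $t+1$ by $t$. These changes lower the score and give a sample meeting $W$ in $\{1,j\}$. Symmetrically, $S^+$ yields a sample of score above $b$ meeting $W$ in $\{k,N\}$. Removing $W$ leaves $(m-2)$-sets $T^\pm$ with

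$$x(T^-)<b-x_1-x_j,\qquad x(T^+)>b-x_k-x_N .$$

Pass from $T^-$ to $T^+$ by single exchanges outside $W$. Each changes the score by less than $x_N-x_1$. The interval $(b-x_k-x_N,\ b-x_1-x_j)$ is longer than this, so some set $T$ on the way has its score inside. Lemma 12(i) gives (4). Taking differences in $j$ and then in $k$ yields $\langle D_s,D_t\rangle=0$.

*Case $t=N$.* Put $W=\{1,s,s+1,N\}$ and $T^\pm=S^\pm\setminus W$. Then

$$x(T^-)<b-x_1-x_{s+1},\qquad x(T^+)>b-x_s-x_N .$$

Both sets have $r-1$ units in $A$. We can therefore join them by exchanges within $A\setminus W$ or within $A^c\setminus W$. Each exchange changes the score by less than $(x_s-x_1)+(x_N-x_{s+1})$. This is the length of $(b-x_s-x_N,\ b-x_1-x_{s+1})$, so Lemma 12(ii) applies to some $T$. It gives $G_{1s}+G_{s+1,N}=G_{1,s+1}+G_{sN}$, which is $\langle D_s,D_N\rangle=0$. ∎

**Proof of Corollary 6.** Identity (1) extends linearly to all symmetric $G$. The $\binom N2$ forms $u((s,t])^2$ thus span the $\binom N2$-dimensional space of quadratic forms on $\mathbf 1^\perp$, so they are a basis. Hence arc variances are linear coordinates for fixed-size covariances. Those of locked arcs are constant.

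Suppose $\sum_A\gamma_A\operatorname{Var}I(A)$, summed over unlocked arcs, is also constant. For large $c$, the matrix $\sum_A\gamma_A\mathbf 1_A\mathbf 1_A^\top+c\,\mathrm{Id}$ is a Gram matrix satisfying (d), and hence (a). The identity matrix also satisfies (a). By uniqueness of the coefficients, all $\gamma_A$ vanish. ∎

### A.5 Upper and lower regret bounds

**Proof of Theorem 7.** The increments $\Delta_t$, including landing, are martingale differences with at most $L$ nonzero entries. Therefore

$$\operatorname{Cov}I=\sum_t\mathbb E\,\Delta_t\Delta_t^\top,\qquad \sum_t\mathbb E\,\Delta_{t,i}^2=v_i .$$

In (i), $G-H$ has zero diagonal, so Cauchy–Schwarz gives

$$|\Delta^\top(G-H)\Delta|\le\Big(\sum_i\omega_i|\Delta_i|\Big)^2-\sum_i\omega_i^2\Delta_i^2\le(L-1)\sum_i\omega_i^2\Delta_i^2 .$$

Summing expectations and applying Proposition 3 proves the first bound. The second holds because $H$ contributes equally to both risks, and the $(i,j)$ covariances differ by at most $w_{ij}$.

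In (ii), $\|\sum_i\Delta_iY_i\|^2\le L\sum_i\Delta_i^2\|Y_i\|^2$. So $\mathbb E\|\sum_i(I_i-p_i)Y_i\|^2$ is at most the first term defining $R$. Expanding the square, as in CR, bounds it by the second. The triangle inequality in $L^2$ finishes the proof. ∎

**Proof of Theorem 8.** Diagonal matrices lie in $\mathcal L$, so $\delta$ ignores the diagonal. Theorem 7(i), with $L=3$ and $\omega_i^2=\delta(G)$, bounds the regret by $4\delta(G)\sum_iv_i\le N\delta(G)$.

For symmetric $G$, put $\Omega(G)=\sup_{z,a,a'}|Q_a(z)-Q_{a'}(z)|$. This is a finite seminorm, and it vanishes on $\mathcal L$ by Proposition 3. If $\Omega(G)=0$, adding a large multiple of the identity gives a Gram matrix satisfying (3). By A.4, $G\in\mathcal L$.

Thus $\Omega$ and $\delta$ are norms on the same finite-dimensional quotient, and $\Omega\ge2c\,\delta$ for some $c>0$. For $G\notin\mathcal L$, choose $z,a,a'$ with $Q_a(z)-Q_{a'}(z)>c\,\delta(G)$. Lemma 11 gives the lower bound for all $p\in K^\circ$ near $z$. ∎

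### A.6 The unbounded ratio

**Proof of Theorem 9.** The target is $n+2$. The squared error is $0$ for the samples $13,24$, is $1$ for $12,34$, and is $(n-1)^2$ for $14,23$.

Consider a triple $i<j<k$ with fourth unit $l$, and write $x_j=\theta x_i+(1-\theta)x_k$. Its endpoints are $p\pm u/2$, where $u=\theta e_i-e_j+(1-\theta)e_k$. At $p-u/2$, unit $j$ is selected together with $i$, $k$ or $l$, with probabilities $(1-\theta)/2$, $\theta/2$ and $1/2$. The other endpoint gives the complementary samples.

For $\{1,2,3\}$ we have $\theta=1/n$, and for $\{2,3,4\}$ we have $1-\theta=n^{-2}$. Their risks are

$$\frac{1-1/n}2+\frac{(n-1)^2}{2n}=\frac{n-1}2,\qquad \frac{(n-1)^2}{2n^2}+\frac{1-n^{-2}}2=\frac{n-1}n .$$

The other two triples have $\{j,l\}=\{2,3\}$, so their risk is at least $(n-1)^2/2\ge(n-1)/n$. A triple has zero immediate cost exactly when its points $(x_i,Z_i)$ are collinear. Only $\{1,2,3\}$ has this property, which proves the first claim.

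For $N=4+2h$, add $h$ pairs of units with probabilities $1/2$. Give both units of pair $j$ the contribution $B^j$, where $B\ge2$. If some added pair does not have exactly one selected unit, the error has absolute value at least $B-n-2$.

Consider any policy that begins with $\{1,2,3\}$, for any choice of the added scores. If its risk stays bounded as $B\to\infty$, the event just described has probability tending to zero. Outside that event, exactly two original units are selected and the added pairs contribute no error. Conditional on either first branch, every limiting law of the four original indicators is therefore the unique law of Lemma 1. The lower limit of the risk is thus at least $(n-1)/2$. Fix $B$ so that all these policies have risk at least $(n-1)/3$, whatever the added scores.

Give pair $j$ the scores $s_j$ and $s_j+\eta$. Choose the $s_j$ successively, distinct from earlier scores, so that $(s_j,B^j)$ lies on no line through two earlier points. No unit outside pair $j$ has contribution $B^j$. For small $\eta>0$, the only collinear triple is therefore still $\{1,2,3\}$. Every myopic policy begins with it, so $J(\mu)\ge(n-1)/3$.

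For comparison, move each added pair in turn together with unit 1, and then use $\{2,3,4\}$. Each preliminary move changes coordinate 1 by $O(\eta)$ and leaves its pair within $O(\eta)$ of $(1,0)$ or $(0,1)$. By Lemma 1, the risk tends to $(n-1)/n$ as $\eta\to0$, whatever triples follow. Hence $J^*<1$ for small $\eta$. Taking $n$ large completes the proof. ∎

### A.7 Two limits of Theorem 4

**Four units do not suffice.** Let $x=(-2,-1,1,2)$, $m=2$ and $b=0$. Then $K$ is a quadrilateral, and the laws on its vertices with a given interior mean form a segment. The attainable covariances therefore have dimension at most one. Both arcs $\{2,3\}$ and $\{3,4\}$ satisfy (2), and some nonzero combination of their variances must be constant. After adding a multiple of the identity, this gives a Gram matrix satisfying (d) but not (a).

**Triples from one start do not suffice.** Let $N\ge5$, $m=2$, $S=\{1,N-1\}$, $A=\{N-1,N\}$ and $b=x(S)+\varepsilon$. For small $\varepsilon>0$, the arc $A$ satisfies (2).

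At $\varepsilon=0$, choose $p^0\in K^\circ$ such that $p^0-\mathbf 1_S$ lies in no span of $N-3$ circuits. This is possible because $\dim K=N-2$. For $\varepsilon>0$, choose interior starts $p$ tending to $p^0$.

For small $\varepsilon$, the only sample adjacent to $A$ with score below $b$ is $S$. To select $A$, the flight must therefore end on the edge from $\mathbf 1_S$ to $\mathbf 1_A$, within $O(\varepsilon)$ of $\mathbf 1_S$. A flight has at most $N-2$ moves. If it has exactly $N-2$, its preceding state lies in a triangle containing that edge. The sample $S$ is the unique lowest-scoring vertex of every such triangle, so that state is also within $O(\varepsilon)$ of $\mathbf 1_S$.

In either case, at most $N-3$ circuit moves bring $p$ within $O(\varepsilon)$ of $\mathbf 1_S$. For small $\varepsilon$ this contradicts the choice of $p^0$. Hence $I(A)\le1$ under every triple policy from $p$. All these policies have the same risk for $G=\mathbf 1_A\mathbf 1_A^\top$, although this matrix violates (a).
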